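# A Hartogs-Type Boundary Principle for the Admissibility of Uncertain Power Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of power injections is admissible for an initial state if every continuous trajectory that starts there, and keeps its injections in the set, stays secured and non-singular. We ask whether a violation can hide inside the set and leave no trace on its boundary. For grids with one slack bus and at least two $PQ$ buses, we prove that a compact, convex, semi-algebraic set with non-empty interior is admissible if and only if its boundary, together with one segment leading to it from the initial injection, is admissible. In that case, every value of a nodal voltage, branch current or voltage sensitivity vector that occurs over the set also occurs over its boundary. These results rest on an extension property of all quadratic maps $\mathbb R^n\to\mathbb R^n$ with $n\ge3$. In particular, a continuous solution branch defined around a compact hole extends analytically across the hole, as in Hartogs' theorem for holomorphic functions. Examples show that the boundary test for admissibility fails for cubic maps, for $n=2$, and for uncertainty sets that lie in a hyperplane.

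## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$, $n$ | Number of $PQ$ buses; real dimension ($n=2N$ for a grid) |
| $\mathbf v,\ \mathbf i,\ \mathbf s$ | Nodal voltages, currents and power injections |
| $\mathbf F,\ \mathbf J,\ \mathbf B$ | Quadratic map, its real Jacobian and its second derivative |
| $\partial\mathcal A$ | Boundary of $\mathcal A$ in the whole space |
| $\operatorname{ext}\mathcal A$ | Unbounded component of the complement of a compact set $\mathcal A$ |
| $\widehat{\mathcal A}$ | Complement of $\operatorname{ext}\mathcal A$ |
| $\mathcal R(\mathcal S)$ | States reachable with injections in $\mathcal S$ |
| $\jmath$ | Imaginary unit |

## I. Introduction

### A. Background

A microgrid controller acts on power injections, which it can confine only to an uncertainty set $\mathcal S$. Its constraints, however, concern the electrical state, and one injection may correspond to several states. Building on $\mathcal V$-control [2], Wang, Stai and Le Boudec [1] therefore call $\mathcal S$ admissible if no continuous trajectory from the initial state, with injections in $\mathcal S$, can violate a security constraint or reach a singular Jacobian. The notion is extended to general quadratic systems in [3].

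The test in [1] has two parts. Existence of solutions is checked on the *boundary* of a voltage set, as it is in the degree-theoretic approach of [4]. Non-singularity is checked *throughout* a convex voltage set. It is natural to ask whether the interior needs to be examined at all, either in voltage space or in injection space.

For general nonlinear equations it does. Consider the cubic map
$$(x,\mathbf y)\mapsto\big(x^3+(\|\mathbf y\|_2^2-1)x,\ \mathbf y\big),\qquad x\in\mathbb R,\ \mathbf y\in\mathbb R^{n-1},\tag{1}$$
with $\mathcal S=[-2,2]^n$ and a large ball as the set of secured states. The singular states form the ellipsoid $3x^2+\|\mathbf y\|_2^2=1$, whose image lies in the interior of $\mathcal S$. Hence no trajectory over $\partial\mathcal S$ becomes singular. Now start at $(x_0,\mathbf 0)$ with $x_0^3-x_0=2$, and decrease $x$ to $1/\sqrt3$. The image stays in $\mathcal S$, and the state becomes singular.

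The singular surfaces of load flow are known to be intricate and non-convex [5], [7], so one might expect such hidden pockets in grids too. We show that, for full-dimensional uncertainty sets, they never occur.

### B. Main Contributions

1) In Section II, we prove boundary principles for quadratic maps.

- For load flow, any vector $\mathbf J(\mathbf v)\mathbf h$ attained inside a bounded voltage set is attained on its boundary with the same $\mathbf h$ (Theorem 1).
- For every quadratic map $\mathbb R^n\to\mathbb R^n$ with $n\ge3$, a bounded set with non-singular boundary is non-singular (Theorem 2).
- For the same maps, non-singular solution branches extend across the holes that they surround (Theorems 3 and 4).

2) In Section III, we treat grids with $N\ge2$ and compact semi-algebraic sets $\mathcal S$. Admissibility of $\mathcal S$ is equivalent to that of any compact, connected, semi-algebraic subset that contains $\partial\mathcal S$ and the initial injection (Theorem 5). No assumption is made on the topology, the $R/X$ ratios or the loading.

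3) In Section IV, for such sets that are also convex and full-dimensional, we derive a finite certificate that exists exactly when $\mathcal S$ is admissible. We do not claim that it has polynomial size.

4) In Section V, we show that the dimension hypotheses are needed. One linear equality among the injections can break the principle, even with voltage magnitudes arbitrarily close to 1 p.u.

## II. Grid Model and Theoretical Foundations

### A. Grid Model

We use the model of [1], with one slack bus and $N$ $PQ$ buses. Given the invertible admittance matrix $\mathbf Y_{LL}$ and the zero-load voltage $\mathbf w$, the state $\mathbf v\in\mathbb C^N$ determines
$$\mathbf i=\mathbf Y_{LL}(\mathbf v-\mathbf w),\qquad \mathbf s=\mathbf F(\mathbf v)=\operatorname{diag}(\mathbf v)\,\overline{\mathbf i}.\tag{2}$$
Each branch current $i_{jk}$ is a complex affine function of $\mathbf v$. A state is *secured* if
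$$V_j^{\min}<|v_j|<V_j^{\max},\qquad |i_{jk}|<I_{jk}^{\max}$$
at all $PQ$ buses and branches, where the bounds are positive constants. It is *non-singular* if the real Jacobian $\mathbf J(\mathbf v)$ is invertible. A set has either property if all its elements do.

A map $\mathbf F:\mathbb R^n\to\mathbb R^n$ is *quadratic* if its components are polynomials of degree at most two. There is then a symmetric bilinear map $\mathbf B$ such that
$$\mathbf J(\mathbf v+\mathbf u)\mathbf h=\mathbf J(\mathbf v)\mathbf h+\mathbf B(\mathbf u,\mathbf h),\tag{3}$$
and we have
$$\mathbf F(\mathbf v+\mathbf h)-\mathbf F(\mathbf v-\mathbf h)=2\,\mathbf J(\mathbf v)\mathbf h.\tag{4}$$
The load-flow map (2) is quadratic, with $n=2N$ and
$$\mathbf B(\mathbf u,\mathbf h)=\operatorname{diag}(\mathbf u)\overline{\mathbf Y_{LL}\mathbf h}+\operatorname{diag}(\mathbf h)\overline{\mathbf Y_{LL}\mathbf u}.\tag{5}$$

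### B. Hulls and Sheets

Let $\mathcal A\subset\mathbb R^n$ be compact, with $n\ge2$. Its complement has exactly one unbounded component, $\operatorname{ext}\mathcal A$. The *hull* $\widehat{\mathcal A}=\mathbb R^n\setminus\operatorname{ext}\mathcal A$ is $\mathcal A$ with its holes filled. We use three elementary facts.

- **(H1)** $\widehat{\mathcal A}$ is compact and $\widehat{\mathcal A}\setminus\mathcal A$ is open. If $\mathcal A$ is connected, so is $\widehat{\mathcal A}$.
- **(H2)** An unbounded connected set that meets $\widehat{\mathcal A}$ also meets $\mathcal A$.
- **(H3)** If $\mathcal X$ is compact and $\mathcal X\setminus\mathcal A$ is open, then $\mathcal X\subseteq\widehat{\mathcal A}$.

For (H3), note that $\mathcal X\cap\operatorname{ext}\mathcal A$ is bounded, and is both open and closed in $\operatorname{ext}\mathcal A$, so it is empty. In particular, every bounded set lies in the hull of its boundary.

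**Definition 1.** Let $\mathcal K$ be a compact connected set of injections. A *sheet over* $\mathcal K$ is a non-empty, compact, connected, non-singular set $\mathcal C\subseteq\mathbf F^{-1}(\mathcal K)$ that is relatively open in $\mathbf F^{-1}(\mathcal K)$.

By compactness and the Inverse Function Theorem, $\mathbf F:\mathcal C\to\mathcal K$ is a finite covering. So every injection in $\mathcal K$ has the same number $m\ge1$ of solutions in $\mathcal C$, and we call the sheet *$m$-fold*.

### C. Theoretical Foundations

The first two theorems concern voltage space. All proofs are given in the Appendix.

**Theorem 1.** *Let $\mathbf F$ be the load-flow map, let $\mathcal C\subset\mathbb C^N$ be compact, and let $\mathbf v\in\widehat{\mathcal C}$.*

1. *For every $\mathbf h\in\mathbb C^N$, there is a $\mathbf v'\in\mathcal C$ with $\mathbf J(\mathbf v')\mathbf h=\mathbf J(\mathbf v)\mathbf h$.*
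2. *If $N\ge2$, then for every complex affine $\varphi:\mathbb C^N\to\mathbb C$, there is a $\mathbf v'\in\mathcal C$ with $\varphi(\mathbf v')=\varphi(\mathbf v)$.*

*Hence $\widehat{\mathcal C}$ is non-singular if $\mathcal C$ is. For $N\ge2$, it is secured if $\mathcal C$ is.*

The first assertion comes from the phase symmetry of AC power, which makes $\mathbf J(\cdot)\mathbf h$ constant along lines of direction $\jmath\mathbf h$. General quadratic maps have no such lines, but a topological obstruction takes their place.

**Theorem 2.** *Let $\mathbf F:\mathbb R^n\to\mathbb R^n$ be quadratic with $n\ge3$, and let $\mathcal C$ be non-empty, compact and non-singular. Then $\widehat{\mathcal C}$ is non-singular. Moreover, for every $\mathbf b\in\mathbb R^n$ and every norm,*
$$\max_{\mathbf v\in\widehat{\mathcal C}}\|\mathbf J(\mathbf v)^{-1}\mathbf b\|=\max_{\mathbf v\in\mathcal C}\|\mathbf J(\mathbf v)^{-1}\mathbf b\|.$$

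The next two theorems transfer the principle to injection space.

**Theorem 3.** *Let $\mathbf F:\mathbb R^n\to\mathbb R^n$ be quadratic with $n\ge3$. If $\mathcal C$ is an $m$-fold sheet over $\mathcal K$, then $\widehat{\mathcal C}$ is an $m$-fold sheet over $\widehat{\mathcal K}$.*

For $m=1$, this gives existence, uniqueness in $\widehat{\mathcal C}$, and non-singularity over all of $\widehat{\mathcal K}$. It needs neither convexity nor any information about the interior.

**Theorem 4 (Hartogs extension).** *Let $\mathbf F:\mathbb R^n\to\mathbb R^n$ be quadratic with $n\ge3$. Let $\Omega\subseteq\mathbb R^n$ be open and connected, and let $E\subset\Omega$ be compact with $\Omega\setminus E$ connected. Suppose that $\mathbf G:\Omega\setminus E\to\mathbb R^n$ is continuous and satisfies $\mathbf F(\mathbf G(\mathbf s))=\mathbf s$. Then $\mathbf G$ extends uniquely to a continuous solution on $\Omega$. The extension is real analytic, and its values are non-singular.*

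*Remark 1.* Identities (3) and (4) are standard in load-flow analysis [6], [7]. That local uniqueness implies non-singularity was observed in [2]. In [7], the singular set is a cone because the map is taken to be homogeneous; the lines in Theorem 1 are different, as they keep the slack voltage fixed. The obstruction behind Theorem 2 is Hopf's theorem on commutative division algebras [8].

*Remark 2.* Theorem 4 has the form of Hartogs' theorem [9, Thm. 2.3.2], although $\mathbf G$ is not holomorphic. Deducing injectivity from boundary behavior is classical, but it requires local injectivity assumptions in the interior [10]. The closest result we know that avoids them is due to Alessandrini and Nesi [11]. It concerns planar harmonic maps with diffeomorphic boundary data, for which a positive Jacobian on the boundary suffices. We know of no earlier result of this kind for load flow or for general quadratic systems.

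## III. The Boundary Problem and Its Solution

### A. Problem Formulation

Fix a secured, non-singular state $\mathbf v^{\rm initial}$, and put $\mathbf s^{\rm initial}=\mathbf F(\mathbf v^{\rm initial})$. For a compact set $\mathcal S$ containing $\mathbf s^{\rm initial}$, let $\mathcal R(\mathcal S)$ be the path component of $\mathbf F^{-1}(\mathcal S)$ that contains $\mathbf v^{\rm initial}$. The definition in [1] can then be stated as follows.

**Definition 2.** $\mathcal S$ is *admissible* if $\mathcal R(\mathcal S)$ is secured and non-singular.

**Boundary Problem:** Suppose that $\partial\mathcal S$, joined to $\mathbf s^{\rm initial}$ inside $\mathcal S$, is admissible. Must $\mathcal S$ be admissible?

The connection to $\mathbf s^{\rm initial}$ specifies which solution branch over $\partial\mathcal S$ is meant. We work with *semi-algebraic* sets, that is, finite Boolean combinations of sets defined by polynomial inequalities. Polytopes, ellipsoids and their products are examples.

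### B. Solution

**Theorem 5.** *Consider a grid with $N\ge2$. Let $\mathcal S$ and $\mathcal K$ be compact and semi-algebraic, with $\mathcal K$ connected and*
$$\partial\mathcal S\cup\{\mathbf s^{\rm initial}\}\subseteq\mathcal K\subseteq\mathcal S.$$

1. *$\mathcal S$ is admissible if and only if $\mathcal K$ is admissible.*
2. *Suppose that $\mathcal S$ is admissible. Consider a nodal voltage, a branch current, or the sensitivity $\mathbf J(\mathbf v)^{-1}\mathbf b$ for a fixed $\mathbf b$. Each value that it takes on $\mathcal R(\mathcal S)$ is also taken at a state of $\mathcal R(\mathcal S)$ with injection in $\partial\mathcal S$. The smallest singular value of $\mathbf J$ also attains its minimum over $\mathcal R(\mathcal S)$ at such a state.*

For convex $\mathcal S$, we can take $\mathcal K$ to be $\partial\mathcal S$ together with any one segment from $\mathbf s^{\rm initial}$ to $\partial\mathcal S$.

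If $\mathcal S$ has empty interior, then $\partial\mathcal S=\mathcal S$ and the theorem says nothing. This happens in particular when some buses have zero injection, but those buses can be eliminated.

**Proposition 1.** *Let $A$ be a set of at least two $PQ$ buses, and suppose that $s_j=0$ for all $\mathbf s\in\mathcal S$ and $j\notin A$. Then part 1 of Theorem 5 holds with the boundary of $\mathcal S$ taken in $\mathbb C^A$.*

In the framework of [1], the convex set and its interior non-singularity test can now be replaced by boundary conditions.

**Corollary 1.** *Let $N\ge2$, and let $\mathcal S\ni\mathbf s^{\rm initial}$ be compact. Suppose that a bounded open set $\mathcal V$ contains $\mathbf v^{\rm initial}$, that $\partial\mathcal V$ is secured and non-singular, and that $\mathbf F(\partial\mathcal V)\cap\mathcal S=\emptyset$. Then $\mathcal S$ is admissible.*

*Remark 3.* The proof of part 1 of Theorem 5 applies to every quadratic map with $n\ge3$, provided that the secured set is bounded and its complement has no bounded component. Indeed, (H2) then shows that the hull of a compact secured set is secured. This covers multi-phase grids with wye-connected $PQ$ buses, and DC grids with at least three constant-power buses. $PV$ buses are covered if their squared voltage set-points are counted among the uncertain coordinates.

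## IV. A Finite Boundary Test

Let $N\ge2$, and let $\mathcal S\ni\mathbf s^{\rm initial}$ be compact, convex and semi-algebraic with non-empty interior. Let $\mathcal K$ be $\partial\mathcal S$ together with one segment from $\mathbf s^{\rm initial}$ to $\partial\mathcal S$. Fix norms on states and injections, and a constant $\beta$ with $\|\mathbf B(\mathbf u,\mathbf h)\|\le\beta\|\mathbf u\|\|\mathbf h\|$.

A *boundary certificate* consists of numbers $\Lambda,\rho>0$ with $4\beta\Lambda\rho\le1$, and states $\mathbf v^1=\mathbf v^{\rm initial},\mathbf v^2,\dots,\mathbf v^P$, such that:

- **(C1)** $\|\mathbf J(\mathbf v^p)^{-1}\|\le\Lambda$, and the closed ball of radius $\rho$ around $\mathbf v^p$ is secured, for every $p$;
- **(C2)** the injections $\mathbf F(\mathbf v^p)$ lie in $\mathcal K$, and the open balls of radius $\rho/(2\Lambda)$ around them cover $\mathcal K$;
- **(C3)** $\|\mathbf v^p-\mathbf v^q\|\le2\rho$ whenever the $p$-th and $q$-th balls in (C2) intersect.

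**Theorem 6.** *Under the assumptions of this section, $\mathcal S$ is admissible if and only if a boundary certificate exists. Any certificate gives $\|\mathbf J(\mathbf v)^{-1}\|\le4\Lambda/3$ on all of $\mathcal R(\mathcal S)$.*

The estimate around each sample is a standard fixed-point argument; see, e.g., [12]. The new point is that, apart from one segment, the interior needs no samples. Unlike the method of [1], the test is exact, but $P$ may be exponential in $N$.

## V. Examples

The map (1) shows that degree two is needed. We now examine the dimension hypotheses.

### A. Example 1: Two Real Dimensions

Take $\mathbf F(z)=z^2$ on $\mathbb C=\mathbb R^2$, with secured set $|z|<2$ and initial state $1$. The unit circle is admissible. The closed unit disc is not, because $z=0$ is reachable and singular. Thus Theorems 2 and 3, and Remark 3, fail for $n=2$.

### B. Example 2: One $PQ$ Bus

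Take $F(v)=v(\bar v-1)$, which is a local diffeomorphism at $v=0$. The boundary of a small square centered at $s=0$ lifts to a loop around $v=0$. Start on this loop, with $V^{\min}$ small and the other bounds large. The boundary of the square is admissible. The square is not, because $v=0$ is reachable. Thus Theorem 5 needs $N\ge2$.

### C. Example 3: One Linear Equality

Consider a triangle with slack voltage $1$. The lines from the slack bus to buses 1 and 2 have admittance $1$, and the line between buses 1 and 2 has admittance $(\sqrt2-1)/2$. Choose any bounds with $V_j^{\min}<1<V_j^{\max}$ and $I_{jk}^{\max}>\sqrt2$.

**Proposition 2.** *For this grid, there are a four-dimensional parallelepiped $\mathcal P$ of injections, a facet $\mathcal S$ of $\mathcal P$, and a secured non-singular initial state such that:*

1. *the relative boundary of $\mathcal S$ is admissible, but $\mathcal S$ is not;*
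2. *the union of the other seven facets of $\mathcal P$ is admissible, but $\mathcal P$ is not.*

So Theorem 5 cannot in general be iterated from facets to lower-dimensional faces, and omitting a single facet can make it false. The states in this example have voltage magnitudes near 1 p.u., but angles near $90^\circ$ relative to the slack bus.

## VI. Conclusions

For a compact, convex, semi-algebraic and full-dimensional uncertainty set in a grid with at least two $PQ$ buses, the boundary and one connecting segment decide admissibility. When the set is admissible, its boundary also determines the exact ranges of the voltages, currents and sensitivities. The underlying extension property holds for all square quadratic systems in three or more real variables.

Buses with zero injection can be included. Buses with a fixed non-zero injection are not covered, and Example 3 shows that a result for lower-dimensional sets needs further hypotheses.

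## Appendix

### A. Proof of Theorem 1

The case $\mathbf h=\mathbf 0$ is trivial, so let $\mathbf h\ne\mathbf 0$. By (5),
$$\mathbf B(\jmath\mathbf h,\mathbf h)=\jmath\operatorname{diag}(\mathbf h)\overline{\mathbf Y_{LL}\mathbf h}-\jmath\operatorname{diag}(\mathbf h)\overline{\mathbf Y_{LL}\mathbf h}=\mathbf 0.$$
By (3), $\mathbf J(\mathbf v+t\jmath\mathbf h)\mathbf h=\mathbf J(\mathbf v)\mathbf h$ for all real $t$. The line $\mathbf v+\mathbb R\jmath\mathbf h$ meets $\mathcal C$ by (H2), which proves part 1.

If $N\ge2$, then $\varphi$ is constant on some line through $\mathbf v$, and (H2) gives part 2.

For the last assertions, apply part 1 to a kernel vector of $\mathbf J(\mathbf v)$, and part 2 to each $v_j$ and $i_{jk}$. ∎

### B. Proof of Theorem 2

We first prove the following claim.

*Suppose that $\mathbf J(\mathbf u)\mathbf h=\mathbf b$ holds for some $\mathbf u\in\widehat{\mathcal C}$ but for no $\mathbf u\in\mathcal C$. Then $\mathbf B(\cdot,\mathbf h)$ is invertible, and for all $\mathbf h'$ near $\mathbf h$ the equation $\mathbf J(\mathbf u)\mathbf h'=\mathbf b$ has a solution $\mathbf u\in\widehat{\mathcal C}$.*

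By (3), the equation reads $\mathbf B(\mathbf u,\mathbf h)=\mathbf b-\mathbf J(\mathbf 0)\mathbf h$. Its solutions form an affine space that meets $\widehat{\mathcal C}$ and misses $\mathcal C$. By (H2), this space is a single point, so $\mathbf B(\cdot,\mathbf h)$ is invertible. The solution therefore depends continuously on $\mathbf h'$ near $\mathbf h$, and it stays in the open set $\widehat{\mathcal C}\setminus\mathcal C$. This proves the claim.

*Non-singularity.* Let $\mathcal H$ be the set of $\mathbf h\in S^{n-1}$ such that $\mathbf J(\mathbf u)\mathbf h=\mathbf 0$ for some $\mathbf u\in\widehat{\mathcal C}$. It is closed by compactness. It is open by the claim with $\mathbf b=\mathbf 0$, because $\mathcal C$ is non-singular.

Suppose that $\mathcal H$ is not empty. Then $\mathcal H=S^{n-1}$, and the claim gives $\mathbf B(\mathbf u,\mathbf h)\neq\mathbf 0$ whenever $\mathbf u,\mathbf h\ne\mathbf 0$. Hopf [8] showed that a symmetric bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with this property exists only for $n\le2$. We recall his argument.

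If $\mathbf B(\mathbf h,\mathbf h)=t^2\mathbf B(\mathbf g,\mathbf g)$, then $\mathbf B(\mathbf h-t\mathbf g,\mathbf h+t\mathbf g)=\mathbf 0$, so $\mathbf h=\pm t\mathbf g$. Hence $\mathbf h\mapsto\mathbf B(\mathbf h,\mathbf h)/\|\mathbf B(\mathbf h,\mathbf h)\|_2$ induces a continuous injection $\mathbb{RP}^{n-1}\to S^{n-1}$. By compactness and invariance of domain, it is a homeomorphism. For $n\ge3$ the two spaces have different fundamental groups, a contradiction. Thus $\mathcal H$ is empty.

*Maximum principle.* Put $\sigma(\mathbf v)=\mathbf J(\mathbf v)^{-1}\mathbf b$ on $\widehat{\mathcal C}$. The sets $\sigma(\widehat{\mathcal C})$ and $\sigma(\mathcal C)$ are compact, and $\sigma(\widehat{\mathcal C})\setminus\sigma(\mathcal C)$ is open by the claim. A point of largest norm in $\sigma(\widehat{\mathcal C})$ cannot be an interior point, so it lies in $\sigma(\mathcal C)$. ∎

### C. Proof of Theorem 3

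By (H1) and Theorem 2, $\widehat{\mathcal C}$ is compact, connected and non-singular. Recall that $\mathbf F(\mathcal C)=\mathcal K$.

*Step 1: the inside maps to the inside.* The set $\mathbf F(\widehat{\mathcal C}\setminus\mathcal C)$ is open by the Inverse Function Theorem. Hence
$$\mathbf F(\widehat{\mathcal C})\setminus\mathcal K=\mathbf F(\widehat{\mathcal C}\setminus\mathcal C)\setminus\mathcal K$$
is open, and (H3) gives $\mathbf F(\widehat{\mathcal C})\subseteq\widehat{\mathcal K}$.

*Step 2: the nearby outside is connected.* Choose an open set $\mathcal U$ with $\mathcal U\cap\mathbf F^{-1}(\mathcal K)=\mathcal C$. After replacing $\mathcal U$ by its component that contains $\mathcal C$, we may assume that it is connected. The open sets $\mathcal U$ and $\mathbb R^n\setminus\mathcal C$ cover $\mathbb R^n$. Since $H_1(\mathbb R^n)=0$ and $\tilde H_0(\mathcal U)=0$, the Mayer–Vietoris sequence shows that
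$$\tilde H_0(\mathcal U\setminus\mathcal C)\to\tilde H_0(\mathbb R^n\setminus\mathcal C)$$
is injective. So any two points of $\mathcal U\cap\operatorname{ext}\mathcal C$ are joined by a path in $\mathcal U\setminus\mathcal C$. Such a path stays in $\operatorname{ext}\mathcal C$. Thus $\mathcal U\cap\operatorname{ext}\mathcal C$ is connected.

*Step 3: the nearby outside maps to the outside.* Pick $\mathbf s^0\in\partial(\operatorname{ext}\mathcal K)\subseteq\mathcal K$ and a preimage of $\mathbf s^0$ in $\mathcal C$. As $\mathbf F$ is a local diffeomorphism there, some point of $\mathcal U$ maps into $\operatorname{ext}\mathcal K$. By Step 1, that point lies in $\operatorname{ext}\mathcal C$.

The connected set $\mathbf F(\mathcal U\cap\operatorname{ext}\mathcal C)$ therefore meets $\operatorname{ext}\mathcal K$. It misses $\mathcal K$, so it lies in $\operatorname{ext}\mathcal K$. Consequently, the open set $\mathcal U\cup\widehat{\mathcal C}$ meets $\mathbf F^{-1}(\widehat{\mathcal K})$ exactly in $\widehat{\mathcal C}$. This shows that $\widehat{\mathcal C}$ is a sheet over $\widehat{\mathcal K}$.

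*Step 4: the multiplicity.* The open set $\mathbf F(\widehat{\mathcal C}\setminus\mathcal C)$ lies in $\widehat{\mathcal K}$, so it does not contain $\mathbf s^0$. Hence $\mathbf s^0$ has exactly $m$ preimages in $\widehat{\mathcal C}$. ∎

### D. Proof of Theorem 4

A continuous solution on an open set is injective, so its image is open by invariance of domain. The map $\mathbf F$ is injective on this image. By (4), applied to a short kernel vector, the image is non-singular. The solution is then analytic by the Inverse Function Theorem. It also follows that the set where two continuous solutions agree is open and closed. This proves uniqueness, and it remains to prove existence for $E\ne\emptyset$.

Let $\mathcal M\subset\Omega$ be a compact neighborhood of $E$. The compact set $\partial\mathcal M$ lies in the connected open set $\Omega\setminus E$. Cover it by finitely many closed balls in $\Omega\setminus E$, and join these balls by paths. This gives a compact connected set $\mathcal K$ with $\partial\mathcal M\subseteq\mathcal K\subset\Omega\setminus E$. By (H3), $\mathcal M\subseteq\widehat{\mathcal K}$.

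The open set $\mathbf G(\Omega\setminus E)$ meets $\mathbf F^{-1}(\mathcal K)$ exactly in $\mathcal C=\mathbf G(\mathcal K)$, so $\mathcal C$ is a 1-fold sheet. By Theorem 3, $\mathbf F:\widehat{\mathcal C}\to\widehat{\mathcal K}$ is a homeomorphism. Its inverse agrees with $\mathbf G$ on $\mathcal K$.

Use this inverse on $\mathcal M$, and use $\mathbf G$ on $\Omega\setminus\operatorname{int}\mathcal M$. The two agree on $\partial\mathcal M$, so they define a continuous solution on $\Omega$. It agrees with $\mathbf G$ on a non-empty subset of the connected set $\Omega\setminus E$, hence on all of it. ∎

### E. Proof of Theorem 5

A semi-algebraic set has finitely many connected components, and they are path-connected [13, Ch. 2]. Hence, for compact semi-algebraic $\mathcal A\ni\mathbf s^{\rm initial}$, the set $\mathcal R(\mathcal A)$ is closed, and is relatively open in $\mathbf F^{-1}(\mathcal A)$. If $\mathcal A$ is admissible, then $\mathcal R(\mathcal A)$ is secured, so it is compact.

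*Part 1.* Necessity follows from $\mathcal R(\mathcal K)\subseteq\mathcal R(\mathcal S)$.

Conversely, let $\mathcal K$ be admissible. Then $\mathcal C=\mathcal R(\mathcal K)$ is a secured sheet over $\mathcal K$. By Theorems 1 and 3, $\widehat{\mathcal C}$ is a secured sheet over $\widehat{\mathcal K}$. In particular, it is open and closed in $\mathbf F^{-1}(\widehat{\mathcal K})$. By (H3), $\mathcal S\subseteq\widehat{\mathcal K}$. Therefore
$$\mathcal R(\mathcal S)\subseteq\widehat{\mathcal R(\mathcal K)},\tag{6}$$
and $\mathcal S$ is admissible.

*Part 2.* Let $\mathcal C'=\mathcal R(\mathcal S)\cap\mathbf F^{-1}(\partial\mathcal S)$, which is compact. The set $\mathcal R(\mathcal S)\setminus\mathcal C'$ is relatively open in the open set $\mathbf F^{-1}(\operatorname{int}\mathcal S)$, so it is open. By (H3), $\mathcal R(\mathcal S)\subseteq\widehat{\mathcal C'}$.

Now apply Theorem 1 to $\mathcal C'$ and $\mathbf v\in\mathcal R(\mathcal S)$. Its second part handles voltages and currents. Its first part, with $\mathbf h=\mathbf J(\mathbf v)^{-1}\mathbf b$, gives $\mathbf v'\in\mathcal C'$ with $\mathbf J(\mathbf v')^{-1}\mathbf b=\mathbf h$. Taking instead a unit vector $\mathbf h$ that minimizes $\|\mathbf J(\mathbf v)\mathbf h\|_2$ gives $\sigma_{\min}(\mathbf J(\mathbf v'))\le\sigma_{\min}(\mathbf J(\mathbf v))$. ∎

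### F. Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Let $Z$ be the set of $PQ$ buses outside $A$. Parametrize the states with $\mathbf i_Z=\mathbf 0$ by $\mathbf i_A\in\mathbb C^A$, through $\mathbf v=\mathbf w+\mathbf Y_{LL}^{-1}\mathbf i$. The reduced map $\mathbf i_A\mapsto\mathbf s_A$ is quadratic in $2|A|\ge4$ real variables. Its secured set is bounded, and each constraint involves one complex affine function of $\mathbf i_A$. So the proof of part 1 of Theorem 5 applies to it.

It remains to show that the full and reduced systems have the same admissible sets. At a state with $\mathbf i_Z=\mathbf 0$, we have $d\mathbf s_Z=\operatorname{diag}(\mathbf v_Z)\,\overline{d\mathbf i_Z}$. The full Jacobian in current coordinates is thus block triangular. At a secured state no $v_j$ vanishes, so the full Jacobian is singular exactly when the reduced one is.

Every reduced trajectory is a full trajectory. Conversely, a full trajectory with $\mathbf s_Z=\mathbf 0$ has $\mathbf i_Z=\mathbf 0$ while it is secured. By continuity, this also holds at the first time at which it is unsecured or singular. Hence one system has a violating trajectory exactly when the other does. ∎

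*Corollary 1.* The set $\mathcal V$ lies in the hull of $\partial\mathcal V$, so it is secured and non-singular by Theorem 1. A trajectory with injections in $\mathcal S$ cannot meet $\partial\mathcal V$. Hence $\mathcal R(\mathcal S)\subseteq\mathcal V$. ∎

### G. Proof of Theorem 6

Suppose that a certificate is given. For $\mathbf s$ in the $p$-th ball of (C2), consider
$$\mathbf h\mapsto\mathbf J(\mathbf v^p)^{-1}\Big(\mathbf s-\mathbf F(\mathbf v^p)-\tfrac12\mathbf B(\mathbf h,\mathbf h)\Big).$$
On the ball $\|\mathbf h\|\le\rho$, its values have norm at most $\rho/2+\rho/8$, and its Lipschitz constant is at most $1/4$. Its fixed point gives a continuous solution $\mathbf G_p(\mathbf s)$ within distance $\rho$ of $\mathbf v^p$.

By (3), the closed ball of radius $3\rho$ around $\mathbf v^p$ is non-singular. By (4), $\mathbf F$ is injective on this ball; this is Theorem 2 of [1]. Condition (C3) then implies that $\mathbf G_p=\mathbf G_q$ wherever both are defined.

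The local solutions thus define one solution $\mathbf G$ on a neighborhood of $\mathcal K$, and $\mathbf G(\mathcal K)$ is a secured sheet containing $\mathbf v^{\rm initial}$. So $\mathcal R(\mathcal K)\subseteq\mathbf G(\mathcal K)$, and $\mathcal S$ is admissible by Theorem 5. On $\mathbf G(\mathcal K)$, (3) gives $\|\mathbf J^{-1}\|\le\Lambda/(1-\beta\Lambda\rho)\le4\Lambda/3$. This bound extends to $\mathcal R(\mathcal S)$ by (6) and Theorem 2.

Conversely, let $\mathcal S$ be admissible. Then $\mathcal R(\mathcal S)$ is a connected covering of the convex set $\mathcal S$, so it is the image of a single solution $\mathbf G$. Put $\Lambda=\max_{\mathcal R(\mathcal S)}\|\mathbf J^{-1}\|$. Integration along segments shows that $\mathbf G$ is $\Lambda$-Lipschitz.

Choose $\rho$ such that $4\beta\Lambda\rho\le1$ and the closed $\rho$-neighborhood of $\mathcal R(\mathcal S)$ is secured. Choose points $\mathbf s^1=\mathbf s^{\rm initial},\dots,\mathbf s^P\in\mathcal K$ whose open balls of radius $\rho/(2\Lambda)$ cover $\mathcal K$. The states $\mathbf v^p=\mathbf G(\mathbf s^p)$ satisfy (C1)–(C3). ∎

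### H. Proof of Proposition 2

Put $k=\sqrt2$. Write $v_1=\mu+e$ and $v_2=\mu-e$, with $\mu=a+\jmath b$ and $e=x+\jmath y$. Then $i_1=\mu-1+ke$ and $i_2=\mu-1-ke$. With $P_\pm+\jmath Q_\pm=(s_1\pm s_2)/2$, equation (2) becomes
$$P_++\jmath Q_+=|\mu|^2-\mu+k|e|^2,\qquad P_-+\jmath Q_-=e(\bar\mu-1)+k\mu\bar e.\tag{7}$$
Since $Q_+=-b$, a state is singular exactly when
$$\Delta=\det\frac{\partial(P_+,P_-,Q_-)}{\partial(a,x,y)}=\det\begin{pmatrix}2a-1&2kx&2ky\\(k+1)x&(k+1)a-1&(k+1)b\\-(k-1)y&(k-1)b&-1-(k-1)a\end{pmatrix}$$
vanishes. Put $\phi=2|\mu|^2-|\mu-1|^2=a^2+b^2+2a-1$. Expanding the determinant gives
$$\Delta=(1-2a)\phi+2k\big[(1+k+a)x^2+(1-k+a)y^2\big].$$
In particular, $\mathbf v^\star=(\jmath,\jmath)$ is singular. Let $\mathbf s^\star=\mathbf F(\mathbf v^\star)=(1-\jmath,1-\jmath)$.

Consider the affine function $\ell=P_++3Q_++2$ of the injections, which vanishes at $\mathbf s^\star$. By (7),
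$$\phi+2\ell=3|\mu-\jmath|^2+2k|e|^2.\tag{8}$$
If $\ell\le0$ and $a<1/2$, it follows that
$$\Delta\ge3(1-2a)|\mu-\jmath|^2+2k\big[(2+k-a)x^2+(2-k-a)y^2\big].$$
As $2-k>1/2$, the only singular state with $\ell\le0$ and $a<1/2$ is $\mathbf v^\star$.

Next, suppose that $\mathbf F(\mathbf v)=\mathbf s^\star$. The second equation of (7) gives $e=0$ or $\phi=0$. If $\phi=0$, then (8) gives $\mathbf v=\mathbf v^\star$. If $e=0$, the first equation gives $b=1$ and $a\in\{0,1\}$. So the only preimages of $\mathbf s^\star$ are $\mathbf v^\star$ and $\mathbf v^{\star\star}=(1+\jmath,1+\jmath)$.

The state $\mathbf v^\star$ is secured. Choose a secured closed ball $\mathcal D$ around it on which $a<1/2$. Then $\mathbf s^\star\notin\mathbf F(\partial\mathcal D)$. In the affine coordinates $(\ell,Q_++1,P_-,Q_-)$, which are centered at $\mathbf s^\star$, set
$$\mathcal P=[-\delta,0]\times[-\delta,\delta]^3,\qquad\mathcal S=\{0\}\times[-\delta,\delta]^3,$$
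with $\delta>0$ so small that $\mathcal P$ misses $\mathbf F(\partial\mathcal D)$. A trajectory that starts in $\mathcal D$ and has injections in $\mathcal P$ stays in $\mathcal D$. It is therefore secured, and it can be singular only at $\mathbf v^\star$.

The states with $\ell=0$ form the ellipsoid
$$\Big|\mu-\frac{1+3\jmath}{2}\Big|^2+k|e|^2=\frac12.$$
Follow a path on this ellipsoid from $\mathbf v^\star$ to $\mathbf v^{\star\star}\notin\mathcal D$. Its injection reaches the relative boundary of $\mathcal S$ before the path reaches $\partial\mathcal D$. Let $\mathbf v^{\rm initial}$ be the state at the first such time. It lies in $\mathcal D$ and differs from $\mathbf v^\star$, so it is secured and non-singular.

Every compact subset of $\mathcal P\setminus\{\mathbf s^\star\}$ that contains $\mathbf s^{\rm initial}$ is admissible. This includes the relative boundary of $\mathcal S$ and the union of the other seven facets. The reversed path leads from $\mathbf v^{\rm initial}$ to the singular state $\mathbf v^\star$ with injections in $\mathcal S$. Hence neither $\mathcal S$ nor $\mathcal P$ is admissible. ∎
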